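# Federated Algorithm With A Multi-Scale Clipping Approach: Fed-Peer

Claude

*Autonomous unpublished manuscript*

## 1 Federated Learning

### 1.1 Introduction

In personalised Federated Learning (FL), each node trains a local model on private data and blends it with the models of other nodes. Kesanapalli and Bharath [1] proposed a demanding test for such a scheme: on its own data, every node should do nearly as well as the model that any peer *actually deploys*. They sought regret $O(\sqrt T)$ over $T$ rounds with few broadcasts and only $K$ of the $N$ nodes taking part in a round. The bound they give for their algorithm, Fed-Exp, grows like $T^{3/2}$.

The test is circular, because the peers are also trying to match the node. We determine its optimal regret, up to logarithmic factors, in two settings.

- **Arbitrary networks.** If neighbours exchange one message every $d$ rounds and local models move by at most $\nu$ per round, the optimal regret is $\min\{T,\sqrt{dT}+d\nu T\}$. The upper bound does not depend on the size or diameter of the network. It holds between two honest neighbours whatever the other nodes do. The lower bound holds on any network containing a path of about $\log^2 d$ nodes.
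- **Random participation.** If local models are fixed and a random $K/N$ fraction of the nodes broadcasts in each round, the optimal regret is
$$\sqrt T+\min\big\{T,\ \sqrt{TN/K},\ (N/K)^2\big\}.$$
So the cost of partial participation stops growing with the horizon.

We first describe where such a guarantee is useful.

### 1.2 Applications

A hospital in a consortium wants assurance that no partner's finished model would have served its patients better than its own. A vehicle wants the same assurance about nearby vehicles, whose models depend on other vehicles that it cannot reach. In both cases, low regret means that a participant gains little by leaving the protocol to copy a peer.

### 1.3 Challenges

#### 1.3.1 Stragglers:
A node may be silent for many rounds while its data keep changing.

#### 1.3.2 Non-IID data:
The losses of different nodes may be unrelated or opposed, so agreeing on one model does not work.

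#### 1.3.3 Communication costs:
A change at one node can affect the right choice at a distant node. There is no time to propagate every such change.

#### 1.3.4 Trust:
A node cannot verify what its neighbours were told by their own neighbours.

Earlier approaches to these difficulties are reviewed next.

## 2 Previous work on Federated Learning

Learning how much weight to give each peer is an established approach to personalisation [2, 3]. Regret bounds for online learning on networks usually compare with fixed models [4, 5, 6]. Kearns, Roth and Ryu [7] let agents learn from each other's predictions, but their network is acyclic. Awerbuch and Kleinberg [8] let agents delegate to each other in the presence of dishonest agents. Their guarantee concerns coalitions whose members have the same expected costs.

The standard remedy for a circular benchmark is to play a fixed point [9, 10]. Here the fixed point depends on the whole network. Greenwald, Li and Schudy [11] spread a fixed-point computation over $k$ rounds, at the cost of a factor $\sqrt k$ in regret. Zhang et al. [12] use the average of $k$ iterates, which has error $1/k$. With one exchange per round, these ideas give regret of order $\sqrt{kT}+T/k$, which is at best $T^{2/3}$. We know of no earlier bound near $\sqrt T$ that is independent of the network's diameter.

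We borrow iterate averaging from [12], clipping around a reference point from robust optimisation [13], and the use of negative movement terms in a regret bound from learning in games [14]. We also use standard importance weighting. The rate $\sqrt{dT}$ is known for delayed feedback [15]. That lower bound does not apply here, since every node sees its own loss immediately.

## 3 Online Learning

### 3.1 Background to Online Learning

An online learner commits to a model, sees a loss, and repeats. Exponential weights competes with any finite set of experts whose advice is available before the learner acts. Now imagine several weather offices that publish simultaneously, each wishing to match the others on its own region. No office can wait for the others' forecasts. The following definition captures this situation.

### 3.2 Regret

In round $t$, node $i$ has a local model $\Gamma_{i,t}$, deploys $\hat\theta_{i,t}$, and then sees its loss function $\mathcal L_{i,t}$. With $\mathcal N_i$ denoting its neighbours, its *peer regret* is
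$$\mathcal R_i=\sum_t\mathcal L_{i,t}(\hat\theta_{i,t})-\min\Big\{\sum_t\mathcal L_{i,t}(\Gamma_{i,t}),\ \min_{j\in\mathcal N_i\cup\{i\}}\sum_t\mathcal L_{i,t}(\hat\theta_{j,t})\Big\}\ \ge 0 .$$

This is the regret of [1], with two changes that exclude trivial solutions. First, the local model is a comparator, since otherwise all nodes could deploy the same constant. Second, the local model is not the minimiser of the current loss, since otherwise a node could simply deploy it.

## 4 Fed-Peer

### 4.1 Motivation

Suppose node $i$ learns weights $p_i$ over its local model, indexed by $0$, and its neighbours. It would like to deploy
$$\hat\theta_i=p_i(0)\Gamma_i+\sum_{j\in\mathcal N_i}p_i(j)\hat\theta_j .\tag{1}$$
These equations couple all nodes and change in every round. Solving them to accuracy $T^{-1/2}$ by averaged gossip takes $\sqrt T$ exchanges, by which time the weights may be entirely different. Fed-Peer repairs a stale solution at successively shorter time scales.

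### 4.2 Problem Setting

- There are $N$ nodes in a directed network. Node $i$ hears from the nodes in $\mathcal N_i$, and $|\mathcal N_i|+1\le n$ for some $n\ge2$.
- Models lie in a closed convex subset $\Theta$ of a Euclidean space, with $0\in\Theta$ and diameter at most $1$.
- Losses are convex, with subgradients of norm at most $1$.
- Local models come from any process satisfying $\|\Gamma_{i,t+1}-\Gamma_{i,t}\|\le\nu$.
- Time is divided into $E=\lceil T/d\rceil$ *epochs* of $d\le T$ rounds, the last possibly shorter. On a working link, a message prepared at the start of an epoch arrives by its end.
- All nodes know $T,d,\nu$ and $n$.

Logarithms are natural, and $c,C,c_1$ denote positive absolute constants.

### 4.3 Algorithm

We describe node $i$ and mostly omit its index. Let $L$ be the least positive integer with $4^L\ge E/\log n$, and put $\eta=2^{-L}/12$.

In epoch $\tau$ the node has a probability vector $p_\tau$ on $\{0\}\cup\mathcal N_i$, which is uniform for $\tau\le0$. Let $\Gamma^\tau$ be its local model in the first round of that epoch, with $\Gamma^\tau=\Gamma^0$ for $\tau<0$.

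A *view* is a list $x=(x_j)_{j\in\mathcal N_i\cup\{i\}}$ of points of $\Theta$. Define
$$M_\tau(x)=p_\tau(0)\Gamma^\tau+\sum_{j\in\mathcal N_i}p_\tau(j)x_j .$$
For a *level* $s\in\{0,\dots,L-1\}$ and a point $y\in\Theta$, define the radius
$$r_s(y)=2^{s-L-1}\big(1-\|y\|^2\big)+3\cdot2^s d\nu ,$$
and let $r_L=\infty$. Let $\operatorname{clip}_s(v;y)$ be the point nearest to $v$ in the ball of radius $r_s(y)$ around $y$. It lies on the segment from $y$ to $v$.

**for** $\tau=0,\dots,E-1$ **do**

1. **Update the weights.** If $\tau\ge1$, let $I_\tau=\{s<L:2^s\text{ divides }\tau\}$ and set
$$p_\tau(a)\propto\Big[p_{\tau-1}(a)\,e^{-\eta g_{\tau-1}(a)}\prod_{s\in I_\tau}p_{\tau-2\cdot2^s}(a)\,p_{\tau-3\cdot2^s}(a)\Big]^{1/(1+2|I_\tau|)} .$$

2. **Start runs.** For each $s\le L$ such that $2^s$ divides $\tau$, start the run $(s,\tau)$. Its *centre* $y$ is the output of its *parent* run $(s+1,\tau')$, where
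$$\tau'=2^{s+1}\big(\lfloor\tau/2^{s+1}\rfloor-1\big).$$
If $s=L$ or $\tau'<0$, the centre is the zero view. The first iterate is $x^0=y$. The *output* of the run is the mean of its first $2^s$ iterates.

3. **Gossip.** For each run $(s,\tau_0)$ with fewer than $2^s$ iterates, take its latest iterate $x^m$ and send $v_i=M_{\tau_0}(x^m)$. At the end of the epoch set
$$x^{m+1}_j=\operatorname{clip}_s(v_j;y_j),\qquad j\in\mathcal N_i\cup\{i\},$$
where $y$ is the run's centre. If $v_j$ is missing or lies outside $\Theta$, use $v_j=y_j$.

4. **Deploy.** Let $z$ be the output of run $(0,\tau)$, which is available at the start of the epoch. Deploy $z_i$ throughout the epoch.

5. **Score.** Put $z_0=\Gamma^\tau$. With $\nabla_t$ a subgradient of $\mathcal L_{i,t}$ at $z_i$, set
$$g_\tau(a)=\frac1d\sum_{t\text{ in epoch }\tau}\langle\nabla_t,z_a\rangle .$$

Since $\tau-\tau'\in\{2\cdot2^s,3\cdot2^s\}$, each parent finishes before it is needed. A node sends one message per epoch, containing at most $L=O(\log 2T)$ models.

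### 4.4 Explanation

The top level solves (1) accurately for very old weights. Each lower level adapts its parent's solution to newer weights, using half as many exchanges. Clipping keeps the correction small, so that a short average is still accurate.

The shape of the radius is essential. With a constant radius, the error caused by clipping could be first order in the change of weights. Our radius is strictly concave, so it is larger at the average of several different models than it is on average at those models. This extra room absorbs the first-order effect and leaves a Kullback–Leibler divergence.

The update in step 1 pulls the weights towards their own past at every time scale. This puts the same divergences into the regret bound with a negative sign. The cancellation takes place inside one node, which is why the rest of the network does not enter the bound.

### 4.5 Theoretical Guarantees

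Call $j\in\mathcal N_i$ *reliable* for $i$ if $j$ runs Fed-Peer and the link from $j$ to $i$ works.

**Theorem 1 (Regret bound of Fed-Peer).** *Suppose node $i$ runs Fed-Peer. Let $q$ be any probability vector supported on $0$ and the reliable neighbours of $i$. For all losses, even adaptively chosen ones, and all behaviour of the remaining nodes,*
$$\sum_t\mathcal L_{i,t}(\hat\theta_{i,t})-\sum_t\mathcal L_{i,t}\Big(q(0)\Gamma_{i,t}+\sum_jq(j)\hat\theta_{j,t}\Big)\le C\log(2T)\Big(\sqrt{dT\log n}+d\nu T\Big).$$
*In particular, this bounds $\mathcal R_i$ when all neighbours are reliable.*

For example, train the local models by projected online gradient descent with step size $\nu=1/\sqrt{dT}$. Their regret against any fixed model is at most $1/(2\nu)+\nu T/2$ [16]. Each node then has regret $O(\sqrt{dT\log n}\,\log 2T)$ against every fixed model and every reliable neighbour simultaneously.

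Both terms in Theorem 1 are necessary.

**Theorem 2 (Lower bound).** *Let $\Theta=[-\frac12,\frac12]$, and suppose the network contains a directed path on $\lceil\frac14\log^2(2d+1)\rceil+2$ nodes. Suppose messages are delivered only at the ends of epochs. They may be of any size and may reach every node. For every randomised algorithm there are linear losses and local models, fixed in advance, such that*
$$\max_i\mathbb E[\mathcal R_i]\ge\frac{c\,\min\{T,\ \sqrt{dT}+d\nu T\}}{\log^2(2d+1)} .$$

Taking $d=T$ shows that learners who never communicate can be forced to have nearly linear peer regret. Each of them could have regret $O(\sqrt T)$ against all fixed models.

### 4.6 Random Participation

Theorem 2 uses silences that the adversary can foresee. We now turn to randomly drawn participants, as in [1].

Take a complete network of $N\ge3$ honest nodes whose local models are fixed and known to all, and let $1\le K\le N$. Each round proceeds as follows.

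- The adversary chooses the losses, knowing all earlier rounds.
- Each node joins the set $\mathcal S_t$ independently with probability $K/N$.
- The nodes in $\mathcal S_t$ broadcast, and all nodes hear them.
- All nodes deploy models and then see their own losses.

**Theorem 3 (Optimal regret under random participation).** *Let*
$$\Psi=\sqrt T+\min\{T,\sqrt{TN/K},(N/K)^2\}.$$
*Some algorithm guarantees $\max_i\mathbb E[\mathcal R_i]\le\Psi\operatorname{polylog}(NT)$. For $\Theta=[-\frac12,\frac12]$, every algorithm can be forced to have $\max_i\mathbb E[\mathcal R_i]\ge\Psi/\operatorname{polylog}(N)$. The same holds for uniformly random sets of size exactly $K$, provided $K\ge12\log T$.*

The term $(N/K)^2$ is attained by a second algorithm, given in Section 6.5. In it, a node that gets to speak exaggerates the recent change in its weights for that one round. Proofs of all three theorems are in the Appendix.

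## 5 Conclusion

Up to logarithms, the $\sqrt T$ regret sought in [1] is attainable on every network with one exchange per round, when local models move at the usual gradient-descent speed. Foreseeable silences of length $d$ cost a factor $\sqrt d$. Random participation with fixed local models costs at most an additive $(N/K)^2$.

We have not optimised the logarithmic factors or run experiments. The lower bound in Theorem 3 uses data that react to past participation. The optimal rate for data independent of participation remains open.

## 6 Appendix

We prove two lemmas, combine them into the upper bound, and then prove the lower bound. Random participation comes last.

### 6.1 The error of one run

Fix node $i$. If run $(s,\tau)$ has output $\bar x$, define its error as
$$\delta_{s,\tau}=\|\bar x_i-M_\tau(\bar x)\|.$$
For $\tau<0$, take $\bar x$ to be the zero view, so that $\delta_{s,\tau}\le1$.

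**Lemma 1.** *For every completed run with $\tau\ge0$, we have $\delta_{L,\tau}\le2^{-L}$ if $s=L$. If $s<L$, then with $\sigma=2^{s-L}$,*
$$\delta_{s,\tau}\le(1+\sigma)\,\delta_{s+1,\tau'}+\frac4\sigma\,\mathrm{KL}(p_\tau\|p_{\tau'})+2^{-L-1}+3d\nu .$$

*Proof.* Let $k=2^s$, let $y$ be the centre, and define one further point $x_i^k=\operatorname{clip}_s(M_\tau(x^{k-1});y_i)$. Since $M_\tau$ is affine,
$$M_\tau(\bar x)-\bar x_i=\frac1k\sum_{m=0}^{k-1}\big(M_\tau(x^m)-x_i^{m+1}\big)+\frac{x_i^k-y_i}{k}.\tag{2}$$
At level $L$ there is no clipping, so the sum vanishes and the first claim follows.

Now let $s<L$. Fix a unit vector $u$ and put $F(w)=\langle u,w\rangle+r_s(w)$. On $\Theta$ we have $\|\nabla F\|\le1+\sigma\le2$ and $\nabla^2F=-\sigma I$. The Hessian of $e^{\sigma F/4}$ is a positive multiple of
$$\tfrac\sigma4\nabla F\,\nabla F^{\top}-\sigma I\preceq0,$$
so $e^{\sigma F/4}$ is concave on $\Theta$.

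Put $y_0=\Gamma^{\tau'}$. Then $\|\Gamma^\tau-y_0\|\le3kd\nu\le r_s(y_0)$. Whatever neighbour $j$ sends, clipping ensures $\|x_j^m-y_j\|\le r_s(y_j)$. Hence
$$\langle u,M_\tau(x^m)\rangle\le\sum_ap_\tau(a)F(y_a).$$

Apply the Gibbs inequality $\sum_ap_af_a\le\mathrm{KL}(p\|p')+\log\sum_ap'_ae^{f_a}$, then concavity, then the Lipschitz bound on $F$:
$$\begin{aligned}
\sum_ap_\tau(a)F(y_a)&\le\frac4\sigma\mathrm{KL}(p_\tau\|p_{\tau'})+\frac4\sigma\log\sum_ap_{\tau'}(a)e^{\sigma F(y_a)/4}\\
&\le\frac4\sigma\mathrm{KL}(p_\tau\|p_{\tau'})+F\big(M_{\tau'}(y)\big)\\
&\le F(y_i)+b,
\end{aligned}$$
where $b=\frac4\sigma\mathrm{KL}(p_\tau\|p_{\tau'})+(1+\sigma)\delta_{s+1,\tau'}$.

Since $u$ was arbitrary, $\|M_\tau(x^m)-y_i\|\le r_s(y_i)+b$. Clipping therefore moves $M_\tau(x^m)$ by at most $b$. Equation (2) gives $\delta_{s,\tau}\le b+r_s(y_i)/k$, which proves the claim. □

### 6.2 Exponential weights with anchors

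An *anchor* is a triple $(k,\ell,\omega)$, where $k$ and $\ell$ are positive integers, $k$ divides $\ell$, and $\omega>0$. It is *active* at the multiples of $k$.

Given a finite list of anchors, let $p_\tau$ be uniform on at most $n$ options for $\tau\le0$. For $\tau\ge1$, let $p_\tau$ be the probability vector for which
$$\eta g_{\tau-1}(a)+\log\frac{p_\tau(a)}{p_{\tau-1}(a)}+\sum_{\text{active at }\tau}\omega\log\frac{p_\tau(a)}{p_{\tau-\ell}(a)}\tag{3}$$
does not depend on $a$. Step 1 of Fed-Peer is this rule with the anchors $(2^s,2\cdot2^s,1)$ and $(2^s,3\cdot2^s,1)$ for $s<L$.

**Lemma 2.** *Suppose the entries of each $g_\tau$ differ by at most $1$, and put*
$$Q=\sum_{\tau=1}^E\ \sum_{\text{active at }\tau}\omega\,\mathrm{KL}(p_\tau\|p_{\tau-\ell}).$$
*Then every probability vector $q$ satisfies*
$$\sum_{\tau=0}^{E-1}\langle p_\tau-q,g_\tau\rangle+\frac Q\eta\le\Big(1+\sum_{\text{anchors}}\frac{\omega\ell}{k}\Big)\frac{\log n}{\eta}+\frac{\eta E}{8}.$$

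*Proof.* The value of (3) at $a$ equals its mean under $p_\tau$. By Pinsker's inequality,
$$\eta\langle p_{\tau-1}-p_\tau,g_{\tau-1}\rangle\le\eta\sqrt{\mathrm{KL}(p_\tau\|p_{\tau-1})/2}\le\mathrm{KL}(p_\tau\|p_{\tau-1})+\eta^2/8 .$$
Together these give
$$\begin{aligned}
&\eta\big(\langle p_{\tau-1},g_{\tau-1}\rangle-g_{\tau-1}(a)\big)+\sum_{\text{active}}\omega\,\mathrm{KL}(p_\tau\|p_{\tau-\ell})\\
&\qquad\le\frac{\eta^2}8+\log\frac{p_\tau(a)}{p_{\tau-1}(a)}+\sum_{\text{active}}\omega\log\frac{p_\tau(a)}{p_{\tau-\ell}(a)}.
\end{aligned}$$

Sum over $\tau=1,\dots,E$. The first logarithm telescopes to at most $\log n$. The logarithms of each anchor split into $\ell/k$ telescoping sums, one for each residue class modulo $\ell$ consisting of multiples of $k$. Each of these is at most $\log n$. Averaging over $a\sim q$ and dividing by $\eta$ finishes the proof. □

### 6.3 Proof of Theorem 1

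The regret is at most $T$, so we may assume $E>4\log n$. Then $\sqrt{E/\log n}\le2^L\le2\sqrt{E/\log n}$, and $2^s\le E$ for $s<L$.

**Summing the errors.** Let $D_s$ be the sum of $2^s\delta_{s,\tau}$ over the completed level-$s$ runs. Let $Q_s$ be the sum of $\mathrm{KL}(p_\tau\|p_{\tau'})$ over the same runs. Each run is the parent of at most two others, and only two runs at each level have $\tau'<0$. Lemma 1 gives
$$D_s\le(1+2^{s-L})(D_{s+1}+2^{s+1})+4\cdot2^LQ_s+2E\big(2^{-L-1}+3d\nu\big)$$
and $D_L\le E2^{-L}+1$.

The anchors include both possible values of $\tau-\tau'$, so $\sum_sQ_s\le Q$. Also $\prod_{s<L}(1+2^{s-L})<3$. Unrolling the recursion and using $1/\eta=12\cdot2^L$, we obtain
$$D_0\le\frac Q\eta+3(L+1)E2^{-L}+9\cdot2^L+18Ld\nu E.\tag{4}$$

**Identifying the comparators.** If $j$ is reliable for $i$, the two nodes hold the same entry $j$ in all corresponding views. This follows by induction: both start from zero, clip the same $v_j$ around the same centre, and take the same averages. Thus the point $z_j$ in step 5 is the model that $j$ deploys.

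**Bounding the regret.** By convexity, the regret in a round $t$ of epoch $\tau$ is at most
$$\Big\langle\nabla_t,\ z_i-\sum_aq(a)z_a\Big\rangle+d\nu\le\delta_{0,\tau}+\sum_a\big(p_\tau(a)-q(a)\big)\langle\nabla_t,z_a\rangle+d\nu .$$
The total regret is therefore at most
$$d\Big(D_0+\sum_\tau\langle p_\tau-q,g_\tau\rangle+d\nu E\Big).$$

Insert (4) and Lemma 2, in which $\sum\omega\ell/k=5L$. The two terms $Q/\eta$ cancel, leaving at most
$$CdL\big(2^L\log n+E2^{-L}+d\nu E\big).$$
Since $E\le2T/d$ and $L\le C\log(2T)$, the theorem follows. □

### 6.4 Proof of Theorem 2

Suppose an algorithm has $\max_i\mathbb E[\mathcal R_i]\le R$ on every instance. We construct a random instance in which one node must earn a large gain. Low peer regret passes a constant fraction of that gain along the path to a node that cannot gain anything.

**The instance.** Put $\alpha=\frac12\log(2d+1)$ and $h=\lceil\alpha^2\rceil$. Label the path $-1,0,\dots,h$, with $k-1\in\mathcal N_k$. For $0\le k\le h$, define
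$$\rho_k=\tanh\big(\alpha(1-k/h)\big),\qquad\gamma=1/\cosh(\alpha/h).$$
Then $\rho_0=d/(d+1)$ and $\rho_h=0$. Since $\cosh x\le e^{x^2/2}$, we also have $\gamma^{-2h}\le e^{\alpha^2/h}\le e$.

In each of the $B=\lfloor T/d\rfloor$ complete epochs, draw fresh independent standard Gaussians $Z_1,Z_2,\dots$. For position $u\in\{1,\dots,d\}$ in the epoch, set
$$X_{k,u}=\sqrt{1-\rho_k^2}\,\sum_{v\ge0}\rho_k^{\,v}Z_{u+v},\qquad\zeta_{k,u}=\sin\big(\gamma^{-k}X_{k,u}\big).$$
Node $k$ has loss $-\zeta_{k,u}\theta$, and node $-1$ has the same losses as node $0$. All other losses are zero. Local models are zero unless specified below.

Write $V_k=\mathbb E\sum_t\zeta_{k,t}\hat\theta_{k,t}$ for the expected gain of node $k$.

**Passing the gain along the path.** For $v\ge0$ we have $\operatorname{Cov}(X_{k,u},X_{k,u-v})=\rho_k^v$ and
$$\operatorname{Cov}(X_{k+1,u},X_{k,u-v})=\frac{\sqrt{(1-\rho_k^2)(1-\rho_{k+1}^2)}}{1-\rho_k\rho_{k+1}}\,\rho_k^v=\gamma\rho_k^v .$$
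The last equality is the subtraction formula for $\cosh$. Hence $X_{k+1,u}-\gamma X_{k,u}$ is a centred Gaussian of variance $1-\gamma^2$, independent of $X_{k,1},\dots,X_{k,u}$. It follows that
$$\mathbb E[\zeta_{k+1,u}\mid X_{k,1},\dots,X_{k,u}]=\lambda_k\zeta_{k,u},\qquad\lambda_k=\exp\Big(-\frac{\gamma^{-2k-2}-\gamma^{-2k}}2\Big).$$

No message arrives within an epoch. So the action of node $k$ at position $u$ depends on the current Gaussians only through $X_{k,1},\dots,X_{k,u}$. Comparing node $k+1$ with node $k$ gives
$$V_{k+1}\ge\mathbb E\sum_t\zeta_{k+1,t}\hat\theta_{k,t}-R=\lambda_kV_k-R .$$

The signals of node $h$ are independent and symmetric, so $V_h=0$. Each $\lambda_k\le1$, and $\prod_{k<h}\lambda_k\ge e^{-(e-1)/2}>1/3$. Iterating the last inequality gives
$$V_0\le3hR.\tag{5}$$

We now bound $V_0$ from below in two ways. Both use the fact that, within an epoch,
$$\mathbb E[\zeta_{0,u}\zeta_{0,v}]=e^{-1}\sinh\big(\rho_0^{|u-v|}\big)\ge e^{-2}.\tag{6}$$

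**Fixed local models.** Give nodes $0$ and $-1$ the local models $\frac12$ and $-\frac12$, and let $S=\sum_t\zeta_{0,t}$. Node $0$ gains at least $S/2-\mathcal R_0$. By comparison with node $-1$, it also gains at least $-S/2-\mathcal R_{-1}-\mathcal R_0$. Hence
$$V_0\ge\tfrac12\mathbb E|S|-2R.\tag{7}$$

The variable $S$ is a sum of $B$ independent symmetric terms, each bounded by $d$. By (6), $\mathbb ES^2\ge Bd^2/e^2$, while $\mathbb ES^4\le3B^2d^4$. Hölder's inequality gives
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge cd\sqrt B .$$
With (5), this yields $R\ge cd\sqrt B/h$, which is of order $\sqrt{dT}/h$.

**Moving local models.** Instead give node $0$ the local model
$$\Gamma_{0,u}=\tfrac12\min\{1,\ \nu u,\ \nu(d+1-u)\}\,\zeta_{0,1}.$$
This moves by at most $\nu$ per round, including across epochs. It reveals only a function of $X_{0,1}$, so (5) still holds. By (6),
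$$V_0\ge\frac B{2e^2}\sum_{u=1}^d\min\{1,\nu u,\nu(d+1-u)\}-R\ge\frac{Bd}{8e^2}\min\{1,d\nu\}-R .$$
Thus $R\ge c\min\{T,d\nu T\}/h$. The larger of the two bounds proves the theorem. □

### 6.5 Proof of Theorem 3

Put $\kappa=N/K$ and $D=\lceil\kappa\log(NT^2)\rceil$. Except with probability $NTe^{-D/\kappa}\le1/T$, every node speaks in every window of $D$ rounds. The exceptional event changes expected regret by at most a constant.

**Upper bound.** The bound $T$ is trivial. If $D\le T$, Theorem 1 with $d=D$ and $\nu=0$ gives $\sqrt{\kappa T}\operatorname{polylog}(NT)$. If $D>T$, the trivial bound gives the same. It remains to attain
$$C\big(\sqrt{T\log N}+\kappa D\log N\big).\tag{8}$$

*The algorithm.* Number the rounds from $0$. Each node applies rule (3) once per round, with the single anchor $(1,D,\frac1{2D})$ and
$$\eta=\min\Big\{\sqrt{\tfrac{\log N}{T}},\ \tfrac1{16\kappa D}\Big\}.$$
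A speaker broadcasts all its weight vectors so far. Outside the exceptional event, every node's vector $p_{t-D}$ is public in round $t$. We analyse the process in which this always holds.

In round $t$, node $i$ uses the public vector
$$w_t=p_{t-D}+\kappa\,\mathbf 1[i\in\mathcal S_t]\,(p_t-p_{t-D}).$$
These vectors define a random walk. At node $i$, it stops and outputs $\Gamma_i$ with probability $w_t(0)$, and moves to $j$ with probability $w_t(j)$. Each node deploys the output of a walk started at itself.

Node $i$ sets $g_t(0)=\mathcal L_{i,t}(\Gamma_i)$. It sets $g_t(j)$ to the expectation of $\mathcal L_{i,t}$ at the output of a walk started at $j$. Its own expected loss is then $\langle w_t,g_t\rangle$.

*The walk is well defined.* Let $\operatorname{osc}$ denote the largest entry of a vector minus its smallest, and put $A=\max_t\operatorname{osc}\log(p_t/p_{t-1})$. Rule (3) gives $A\le\eta+A/2$. Hence
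$$\operatorname{osc}\log(p_t/p_{t-D})\le2\eta D\le1/(8\kappa).$$
Write $\bar p=p_{t-D}$ and $\varepsilon=p_t-\bar p$. Since $p_t$ and $\bar p$ are probability vectors, it follows that $|\varepsilon_a|\le\bar p_a/(4\kappa)$. So $w_t$ is a probability vector with $w_t\ge\bar p/2>0$, and the walk stops almost surely.

*The bias of one round.* Condition on the past, the current losses, and the participation of all nodes other than $i$. Use superscripts $0$ and $1$ for the cases where $i$ is silent and speaks. Let $\mu^0$ and $\mu^1$ be its expected losses in these cases.

Let $c_a$ be the probability that a walk taking option $a$ at $i$ stops without returning to $i$. Let $f_a$ be its expected loss conditional on that event. Neither depends on the vector used by $i$. For $\beta\in\{0,1\}$,
$$g^\beta(a)=(1-c_a)\mu^\beta+c_af_a,\qquad\sum_aw^\beta(a)\,c_a(f_a-\mu^\beta)=0 .$$
Since $w^1-w^0=\kappa\varepsilon$, the second identity implies
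$$(\mu^1-\mu^0)\sum_aw^1(a)c_a=\kappa\sum_a\varepsilon_ac_a(f_a-\mu^0).$$

Averaging over whether $i$ speaks, and using $\sum_a\varepsilon_a=0$, gives
$$\mathbb E\langle w_t-p_t,g_t\rangle=\big(1-\tfrac1\kappa\big)\langle\varepsilon,g^1-g^0\rangle=-\big(1-\tfrac1\kappa\big)(\mu^1-\mu^0)\sum_a\varepsilon_ac_a .$$
We have $|f_a-\mu^0|\le1$, $w^1\ge\bar p/2$ and $c_a^2\le c_a$. By Cauchy–Schwarz,
$$\mathbb E\langle w_t-p_t,g_t\rangle\le2\kappa\frac{\big(\sum_a|\varepsilon_a|c_a\big)^2}{\sum_a\bar p_ac_a}\le2\kappa\sum_a\frac{\varepsilon_a^2}{\bar p_a}\le8\kappa\,\mathrm{KL}(p_t\|\bar p).\tag{9}$$
The last step uses $x\log x-x+1\ge(x-1)^2/4$ for $0<x\le2$.

*Summing over rounds.* In Lemma 2, each divergence in (9) has coefficient $1/(2D\eta)\ge8\kappa$. So, simultaneously for all $a$,
$$\sum_t\big(\langle w_t,g_t\rangle-g_t(a)\big)\le\frac{3\log N}{2\eta}+\frac{\eta T}8+W .$$
Here $W$ is the sum of the conditionally centred terms $\langle w_t-p_t,g_t\rangle$. It is a martingale with $\mathbb E|W|\le\sqrt T$.

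Passing from expected losses to the losses of the sampled models adds, for each $a$, a martingale with bounded increments. By Azuma's inequality, their largest absolute value has expectation at most $C\sqrt{T\log N}$. This proves (8).

**Lower bound.** Let $R$ bound the expected regrets. Give two nodes the local models $\pm\frac12$ and a common sequence of independent random signs as signals. Then $V_0=0$, and (7) gives $R\ge c\sqrt T$.

For the other term, put
$$H=\lceil\tfrac14\log^2(2\kappa+1)\rceil+2\le N,\qquad b=\min\{T,\lfloor\kappa/(2H)\rfloor\}.$$
Suppose first that $b\ge1$. Use the fixed-model instance of Section 6.4 on $B\le T/b$ blocks of length $b$. Its path has at most $H$ nodes.

Call a round *quiet* if no path node has spoken in its block up to and including that round. After the first round of a block that is not quiet, the adversary sets the remaining losses of the block to zero. This uses only past participation.

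Conditional on the participation sets, the argument for (5) applies to gains summed over quiet rounds. Each block has at most one other round with nonzero losses. So (5) and (7) hold for these sums, with $R+B$ in place of $R$.

A block is entirely quiet with probability at least $1-Hb/\kappa\ge1/2$. Hence $\mathbb ES^2\ge Bb^2/(2e^2)$, and the same moment calculation gives
$$R+B\ge c_1b\sqrt B/H .$$

If $b\ge2H/c_1$, choose $B=\min\{\lfloor T/b\rfloor,\lfloor(c_1b/(2H))^2\rfloor\}$. Then $B\le c_1b\sqrt B/(2H)$, so
$$R\ge\frac{c_1b\sqrt B}{2H}\ge\frac{c\,\min\{T,\sqrt{\kappa T},\kappa^2\}}{H^4}.$$
If $b<2H/c_1$, including the case $b=0$, then $\min\{T,\kappa^2\}\le CH^4$. The same bound then follows from $R\ge c\sqrt T$.

**Sets of size exactly $K$.** The lower bound used only independence across rounds and the marginal probability $K/N$, so it is unchanged.

For the upper bound, the server draws $J\sim\mathrm{Binomial}(N,K/(2N))$ and lets a uniformly random $J$-subset of $\mathcal S_t$ speak. This reproduces independent participation at rate $K/(2N)$ unless $J>K$. By the Chernoff bound, that happens with probability at most $e^{-K/6}\le T^{-2}$ per round, which changes expected regret by at most a constant. □
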